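# The least module gain for derivative-free subsystem-level control of an integrator chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsystem-level controllers for strict-feedback systems attach one module to each state and pass a virtual control down the chain. With exact derivatives of the virtual controls, identical modules give a decay rate that is independent of the system order $n$. This paper determines what that rate costs without exact derivatives. The plant is a chain of $n$ integrators, and the controller is a one-way cascade of proper linear time-invariant modules, each passing $q$ signals. The modules and the closed loop must decay at rate $\rho$, and gain is measured on $\operatorname{Re}s\ge-\rho$. For large $n$, and up to absolute constant factors, the least module gain is (1) $\rho\sqrt{n/q}\,\log n/\log\log n$ for identical modules with $2\le q\le\sqrt n$, and (2) $\rho\log n/\log\log\log n$ for individually tuned modules. For identical modules with $q=1$, it is $\rho n$ up to logarithmic factors. Thus no such cascade combines bounded gain with an order-independent rate, although dynamics can greatly reduce the gain $\rho n$ that constant modules need. The reduction requires a large sensitivity peak. With bounded sensitivity on the same half-plane, the least gain has order $\rho n$, and identical two-signal modules attain it.

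## Nomenclature

| | |
|---|---|
| SF, SS | Strict-feedback, subsystem |
| MRBC | Model reference-based control |
| LTI | Linear time-invariant |
| $n$, $q$ | System order, number of signals passed between modules |
| $\rho$, $M$ | Decay rate, bound on the module gain |
| $\Pi$ | Half-plane $\operatorname{Re}s\ge-\rho$ |
| $c$, $C$ | Positive absolute constants, which may change from line to line |
| $\asymp$ | Equality up to absolute constant factors |

## 1. Introduction

Recursive design treats an SF system one SS at a time. Its usual difficulty is that each stage needs the derivative of the preceding virtual control. Dynamic surface control (Swaroop, Hedrick, Yip, & Gerdes, 2000) and command-filtered backstepping (Farrell, Polycarpou, Sharma, & Dong, 2009) obtain this derivative from a sufficiently fast filter. Koivumäki, Humaloja, Paunonen, Zhu, and Mattila (2022) gave every stage the same form and canceled the interactions through a stability connector.

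The MRBC framework of Shahna, Humaloja, and Mattila (2025) pursues three properties together: the modules are homogeneous, analytic differentiation is avoided, and the exponential rate in its Theorem 4.1 is a minimum of local parameters. That rate does not deteriorate with $n$. However, the control law, Eq. (13) of that paper, still contains the derivatives of the virtual controls, and the proof treats them as exact. This raises the question of how nearly the three properties can be combined by any choice of finite-gain modules.

The closest scaling results concern networks in which every agent has an actuator. Middleton and Braslavsky (2010) and Pates and Yamamoto (2018) gave lower bounds on disturbance amplification in strings. Tegling, Bamieh, and Sandberg (2023) showed that fixed high-order consensus gains lose stability in large networks with local interactions. Barooah, Mehta, and Hespanha (2009) improved the scaling of a platoon's stability margin by mistuning its controllers. An SF chain has only one actuator, so these results do not answer the question.

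For a single loop, the sensitivity constraints of Freudenberg and Looze (1985) apply, but they limit the rate only after the sensitivity has been bounded. Without that bound, the problem is a structured and quantitative form of stabilization by a stable controller (Youla, Bongiorno, & Lu, 1974). Its dependence on $n$ appears not to have been determined.

This paper treats LTI cascades that control an integrator chain under Assumption 2.1 below. For large $n$, it contributes the following.

(1) For identical modules passing $2\le q\le\sqrt n$ signals, the least gain is determined up to absolute constants in both $n$ and $q$. The lower bound allows modules of any dynamic order, redesigned for each $n$.

(2) For identical modules passing one signal, the least gain is linear in $n$ up to logarithmic factors. A second signal therefore lowers the exponent from $1$ to $1/2$.

(3) For individually tuned modules, the least gain is again determined up to absolute constants, and it is unbounded.

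(4) With bounded sensitivity, identical two-signal modules attain the optimal order $n$.

Section 2 states the problem and relates it to MRBC. Sections 3 and 4 treat identical and individually tuned modules. Section 5 examines sensitivity, and Section 6 concludes. The appendices contain the proofs.

## 2. Derivative-free modules for an SF system

### 2.1. Model problem

Consider the ideal SF model with zero modeling terms:

$$\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=u. \tag{1}$$

A *cascade of width $q$* is a controller

$$\xi_1=0,\qquad \xi_{i+1}=F_i(s)\xi_i-K_i(s)x_i,\qquad u=\eta^{T}\xi_{n+1}. \tag{2}$$

Here $\xi_i(t)\in\mathbb R^q$, and $\eta$ is a unit vector. Module $i$ is a real finite-dimensional LTI system with proper transfer matrix $[F_i,\,-K_i]$. The cascade is *homogeneous* if all modules are the same.

**Assumption 2.1.** All eigenvalues of each module and of the closed loop have real part less than $-\rho$, where $\rho>0$. The Euclidean operator norms satisfy $\|F_i(s)\|,\|K_i(s)\|\le M$ on $\Pi$.

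Such a cascade is said to have rate $\rho$ and gain at most $M$. Let $\mu_{\rm hom}(n,q)$ be the infimum of $M/\rho$ over homogeneous cascades of width $q$. Let $\mu_{\rm all}(n)$ be the infimum over all cascades of all widths.

Define

$$\chi(s)=s^n+\sum_{j=1}^nP_j(s)s^{n-j},\qquad P_j=\eta^TF_n\cdots F_{n-j+2}K_{n-j+1}. \tag{3}$$

The closed-loop characteristic polynomial is $\chi$ times the characteristic polynomials of the modules. Hence, for admissible modules, the closed-loop condition says exactly that $\chi$ has no zeros in $\Pi$.

Replacing $F_i(s),K_i(s)$ by $\lambda F_i(s/\lambda),\lambda K_i(s/\lambda)$ multiplies both $M$ and $\rho$ by $\lambda$. The proofs therefore take $M=1$.

**Remark 2.1.** Shifting $s$ by $\rho$ gives an equivalent problem with ordinary $H_\infty$ norms. In that problem, stable modules of norm at most $M$ must stabilize (1) with the term $\rho x_i$ added to each SS.

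**Remark 2.2.** For constant modules, the infimum of $M/\rho$ is exactly $n$. The roots of $\chi$ sum to $-P_1$, so $M>n\rho$. Conversely, the scalar gains $F_i=K_i=ia/(n+1-i)$ give $\chi=(s+a)^n$ and $M=na$ for any $a>\rho$.

### 2.2. MRBC as a homogeneous cascade

Apply MRBC to (1) with zero reference and equal gains $\gamma_i=\gamma$. Freeze the performance thresholds at a common value, and suppose that saturation is inactive near the origin. Replace each derivative $\dot x_{id}$ by $D(s)x_{id}$.

In the linearization at the origin, the subspace on which the estimation errors and adaptive states vanish is invariant. On this subspace, Eqs. (13)–(14) of Shahna et al. (2025) become (2), with $\eta=(1,0)^T$ and

$$\xi_i=\begin{pmatrix}x_{id}\\ \bar e_{i-1}\end{pmatrix},\qquad F=\begin{pmatrix}D+\gamma/2&-1\\-1&0\end{pmatrix},\qquad K=\begin{pmatrix}\gamma/2\\-1\end{pmatrix}. \tag{4}$$

Here $\bar e_i=x_i-x_{id}$ and $\bar e_0=0$. The second signal is the tracking error used by the stability connector.

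For $D(s)=s$, the tracking error matrix is $-\gamma I/2$ plus a skew-symmetric matrix, so the errors decay at rate $\gamma/2$ for every $n$. A derivative-free LTI implementation must instead use a proper $D$.

## 3. Designing homogeneous modules

### 3.1. Modules passing two or more signals

**Theorem 3.1.** *For all sufficiently large $n$ and all $2\le q\le\sqrt n$,*

$$\mu_{\rm hom}(n,q)\asymp\sqrt{\frac nq}\;\frac{\log n}{\log\log n}. \tag{5}$$

**Proof.** See Appendix C.

The square root comes from two competing estimates. For identical modules, $\chi/s^n$ is a truncated geometric series whose full sum is a ratio of two determinants. At distance $\sigma$ from the boundary of $\Pi$, a Wronskian measuring the truncation error is at most about $e^{-cn\sigma}$. The determinants are typically at least $e^{-Cq/\sigma}$. These sizes meet at $\sigma\asymp\sqrt{q/n}$.

### 3.2. Modules passing one signal

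**Theorem 3.2.** *For all sufficiently large $n$,*

$$\frac{cn}{\log^2n}\le\mu_{\rm hom}(n,1)\le\frac{Cn}{\log\log n}. \tag{6}$$

**Proof.** See Appendix D.

Thus two signals, the number that (4) passes, are the fewest that permit square-root growth. No larger fixed width improves the order further. The optimal construction uses its second signal differently from (4).

## 4. Designing individually tuned modules

**Theorem 4.1.** *For all sufficiently large $n$,*

$$\mu_{\rm all}(n)\asymp\frac{\log n}{\log\log\log n}. \tag{7}$$

*This order is attained with $q=1$ and only one dynamic module.*

**Proof.** See Appendix E.

**Remark 4.1.** In the setting of Section 2.2, let $D$ be any proper filter whose poles lie to the left of $-\rho$. By Theorem 3.1, rate $\rho$ for large $n$ requires

$$\sup_\Pi|D|+\gamma/2+1\ge c\rho\sqrt n\,\frac{\log n}{\log\log n}.$$

The order-independent rate of MRBC therefore cannot survive a fixed stable derivative filter. By Theorem 4.1, using a different filter at each stage does not restore it if the filter gains on $\Pi$ stay bounded.

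## 5. Sensitivity analysis

The sensitivity at the plant input is $S=s^n/\chi$. The first statement below is a classical Poisson-type constraint (Freudenberg & Looze, 1985), specialized to (2). The second uses the construction behind Theorem 3.1.

**Proposition 5.1.** *Under Assumption 2.1,*

$$\sup_\Pi|S|\ge\frac23\Big(1+\frac{2\rho}{3M}\Big)^n. \tag{8}$$

*For every $n$ and $\rho$, some homogeneous cascade of width two has rate $\rho$, gain at most $100n\rho$, and $|S|\le1$ on $\Pi$.*

**Proof.** See Appendix F.

By (8), every family of designs with $M/\rho=o(n)$ has an unbounded sensitivity peak. The constructions for Theorems 3.1, 3.2 and 4.1 serve to locate the limit. They have high dynamic order and are not proposed for uncertain hardware. Table 1 collects the results.

**Table 1.** Least ratio $M/\rho$ for (1)–(2), for large $n$.

| Modules | Least ratio |
|---|---|
| Constant, individually tuned | $n$ |
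| Identical, $q=1$ | Between $cn/\log^2n$ and $Cn/\log\log n$ |
| Identical, $2\le q\le\sqrt n$ | $\asymp\sqrt{n/q}\,\log n/\log\log n$ |
| Individually tuned | $\asymp\log n/\log\log\log n$ |
| Identical with $q\ge2$, or individually tuned, with sensitivity at most a fixed $\Sigma\ge1$ on $\Pi$ | Order $n$, with constants depending on $\Sigma$ |

## 6. Conclusion

For one-way LTI cascades satisfying Assumption 2.1, an order-independent decay rate requires unbounded module gain, even on the nominal integrator chain. The required gain was determined up to constants for individually tuned modules and for identical modules of width $2\le q\le\sqrt n$. A logarithmic gap remains at width one.

The lower bounds also apply to any uncertain plant class containing (1), while the upper bounds concern (1) alone. The theorems are asymptotic and do not bear on the second-order experiments of Shahna et al. (2025). Time-varying modules, nonsmooth modules and general two-way interconnections are not covered.

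## Appendix A. Tools for the lower bounds

Take $M=1$. Decreasing $\rho$ preserves Assumption 2.1, and all the bounds on $\rho$ proved below tend to zero. It therefore suffices to treat $\rho\le1$. Write

$$p=s+\rho,\qquad \sigma=\operatorname{Re}p,\qquad b=\frac{p-\rho}{p+\rho},\qquad R=\frac{\chi}{s^n}.$$

In the lower-bound proofs, functions are regarded as functions of $p$. Note that $|b|\le1$ for $\sigma\ge0$.

Two standard facts are used repeatedly. The first is Hadamard's three-lines theorem. The second is that a nonnegative harmonic function $v$ on $\sigma>0$ satisfies $|\nabla v|\le v/\sigma$. In particular, $\sigma v$ is nondecreasing along horizontal lines.

### A.1. The $n$th root of $\chi$

Since $|P_j|\le1$, the following hold on $\Pi$:

$$|\chi|\le(|s|+1)^n,\qquad |R-1|\le\frac1{|s|-1}\le\frac12\quad\text{if }|s|\ge3. \tag{9}$$

As $\chi$ has no zeros in $\Pi$, it has an analytic $n$th root $G$ with $G/s\to1$ at infinity. Define

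$$\psi=\frac bn\frac{R'}R=b\,\frac{G'}G-\frac1{p+\rho},\qquad v=\log\frac{2|p+2|}{|G|}.$$

The function $\psi$ is analytic on $\sigma>0$. The function $v$ is harmonic there, and it is positive because $|G|\le|p|+2$. Since $|\nabla v|=|G'/G-1/(p+2)|$,

$$\psi(\rho)=-\frac1{2\rho},\qquad |\psi|\le\frac{v+2}{\sigma}. \tag{10}$$

For $\sigma\ge4$, (9) gives $v\le\log8$ and $|\log R|\le3/|s|$. Hence $v\le C/\sigma$ for $\sigma\le4$. Using (10), and Cauchy's estimate on discs of radius $\sigma/2$ when $\sigma\ge8$, gives

$$|\psi|\le\frac C{\sigma^2}\quad(\sigma>0),\qquad |\psi|\le\frac{16}{n\sigma^2}\quad(\sigma\ge8). \tag{11}$$

**Lemma A.1.** *Let $r>0$ be smaller than a suitable absolute constant. If $|\psi|\le r^{5/4}/\sigma^2$ for $\sigma\ge r$, then*

$$\rho\le Cr\,\frac{\log\log(1/r)}{\log(1/r)}.$$

**Proof.** If $\rho\ge r$, then (10) gives $\rho\le2r^{5/4}<r$. Hence $\rho<r$. Put $L=\log(1/r)$.

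For $\sigma\ge2r$, one has $|b|\ge1/3$. Integrating $\psi/b$ horizontally from $+\infty$ gives $\big|\log|G/s|\big|\le1$ there. On $\sigma=2r$, where $|s|\ge r$, it follows that

$$v\le1+\log(2+6/r)\le2L.$$

Therefore, on $\sigma=\rho/2$, one has $v\le8Lr/\rho$ and $|\psi|\le20Lr/\rho^2$. On $\sigma=r$, the hypothesis gives $|\psi|\le e^{-L/4}\cdot20Lr/\rho^2$.

Apply the three-lines theorem at $p=\rho$. The line $\sigma=r$ has weight at least $\rho/(2r)$, so

$$\frac1{2\rho}\le\frac{20Lr}{\rho^2}e^{-L\rho/(8r)}.$$

With $\tau=L\rho/r$, this reads $\tau e^{\tau/8}\le40L^2$. Thus $\tau\le C\log L$. ∎

### A.2. A Wronskian for homogeneous cascades

The following device is adapted from the Wronskian proof of the polynomial $abc$ theorem (Mason, 1984; Stothers, 1981). For a homogeneous cascade, define

$$A=\frac{\det(sI-F)}{(2p+6)^q},\qquad B=\frac{\det(sI-F+K\eta^T)}{(2p+6)^q}.$$

The matrices $F$ and $F-K\eta^T$ have norm at most $2$. Consequently:

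- $|A|,|B|\le1$ for $\sigma\ge0$;
- $|A|,|B|\ge5^{-q}$ for $\sigma\ge8$;
- all zeros of $A$ and $B$ with $\sigma\ge0$ lie in $|p|\le3$.

For $s\in\Pi$ with $|s|\ge3$, the matrix determinant lemma gives

$$\frac BA=1+\sum_{j\ge1}\eta^TF^{j-1}Ks^{-j}.$$

The partial sum through $j=n$ is $R$, so $|B/(AR)-1|\le3^{-n}$ there. Define

$$\Phi=n\psi AB+b(A'B-AB')=bAB\Big(\log\frac{AR}B\Big)'. \tag{12}$$

The first expression shows that $\Phi$ is analytic on $\sigma>0$ and that $|\Phi|\le Cn^3$ for $\sigma\ge1/n$. The second, with Cauchy's estimate, gives $|\Phi|\le3^{-n}$ for $\sigma\ge8$. By the three-lines theorem,

$$|\Phi|\le Cn^3e^{-n\min(\sigma,8)/8}\qquad(\sigma\ge1/n). \tag{13}$$

**Lemma A.2.** *Let $\mathcal D$ be a disc of radius $\kappa t$ whose center has real part $t$, where $0<t\le8$ and $0<\kappa\le1/2$. The area mean over $\mathcal D$ of*

$$\log\frac1{|AB|}+t\Big|\frac{A'}A\Big|+t\Big|\frac{B'}B\Big|$$

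*is at most $Cq/(\kappa t)$.*

**Proof.** The same argument applies to $A$ and $B$. Let $z_j$ be the zeros of $A$ with positive real part. Removing their Blaschke product gives

$$-\log|A|=h+\sum_jh_j,\qquad h_j=\log\Big|\frac{p+\bar z_j}{p-z_j}\Big|\ge0,$$

where $h$ is nonnegative and harmonic. Since $h\le q\log5$ for $\sigma\ge8$, one has $h+t|\nabla h|\le Cq/t$ on $\mathcal D$.

Also, $|z_j|\le3$ implies $h_j(8)\ge c\operatorname{Re}z_j$. Hence $\sum_j\operatorname{Re}z_j\le Cq$. On $\mathcal D$,

$$h_j\le\frac{2\operatorname{Re}z_j}{|p-z_j|},\qquad t|\nabla h_j|=\frac{2t\operatorname{Re}z_j}{|p-z_j||p+\bar z_j|}\le\frac{4\operatorname{Re}z_j}{|p-z_j|}.$$

The mean of $1/|p-z_j|$ over $\mathcal D$ is at most $2/(\kappa t)$. Summing over $j$ proves the claim. ∎

## Appendix B. Tools for the constructions

The target characteristic function is built from a Weierstrass primary factor. Let $k\ge3$ be an integer, and suppose that $0<a/(k-1)\le\rho\le a/2$. In the constructions, set

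$$y=\frac a{s+a},\qquad G(s)=(s+a)\exp\Big(-\sum_{j=1}^{k-1}\frac{y^j}j\Big),\qquad \Lambda=e^{2k\rho/a}. \tag{14}$$

The function $G$ is analytic and zero-free for $s\ne-a$. Since $1-y=s/(s+a)$,

$$G=se^{H},\quad\text{where } |H|=\Big|\sum_{j\ge k}\frac{y^j}j\Big|\le|y|^k,\qquad\text{if }|s+a|\ge2a. \tag{15}$$

**Lemma B.1.** *On $\Pi$,*

$$|G(s)|\le31|s|+17\Lambda^{\Lambda+1}\rho. \tag{16}$$

*Moreover, there is a real rational function $X$, with no zeros or poles in $\Pi$, such that $(1+|s|)|X-G^n|\le1/16$ on $\Pi$.*

**Proof.** On $\Pi$, one has $|y|\le a/(a-\rho)\le e^{2\rho/a}$. Differentiating (14) gives

$$\frac{G'}G=\frac{1-y^k}s=\frac1a\sum_{j=1}^ky^j,\qquad \Big|\frac{G'}G\Big|\le\min\Big(\frac{2\Lambda}{|s|},\frac{k\Lambda}a\Big).$$

For $\operatorname{Re}s\ge\rho$, horizontal integration yields

$$\big|\log|G/s|\big|\le\frac1\rho\int_0^\infty(1+t/a)^{-k}\,dt\le1.$$

Thus $|G(s+2\rho)|\le e(|s|+2\rho)$ for all $s\in\Pi$.

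Now integrate $G'/G$ from $s+2\rho$ to $s$. The integral has modulus at most $2$ if $|s|\ge4\Lambda\rho$, and at most $\Lambda\log\Lambda$ otherwise. The two cases give $|G|\le\frac32e^3|s|$ and $|G|\le6e\Lambda^{\Lambda+1}\rho$, respectively. This proves (16).

Finally, $G^n=(s+a)^nQ(y)$, where $Q$ is entire with real coefficients. Replace $Q$ by a Taylor polynomial. As its degree increases, the remainder divided by $y^{n+1}$ tends to zero uniformly on $|y|\le2$. Hence $(1+|s|)|X-G^n|\to0$ uniformly on $\Pi$. Since $\inf_\Pi|G|>0$, the approximation is eventually zero-free there. ∎

The next lemma uses one extra signal to remove a small residual exactly. Let $\mathbf e$ be the first coordinate vector.

**Lemma B.2.** *Let $F_0$ and $K_0$ be real rational matrices of sizes $m\times m$ and $m\times1$, with norms at most $1/4$ on $\Pi$. Put*

$$\chi_0=s^n+\sum_{j=1}^n\mathbf e^TF_0^{j-1}K_0s^{n-j}.$$

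*Let $X$ be real rational and zero-free on $\Pi$, with $(1+|s|)|X-\chi_0|\le1/8$ there. Then some homogeneous cascade of width $m+1$ has rate $\rho$, gain at most $1$, and $\chi=X$.*

**Proof.** Set $Y=(X-\chi_0)/(1-\mathbf e^TF_0^n\mathbf e)$, so that $(1+|s|)|Y|\le1/6$ on $\Pi$. Choose

$$F=\begin{pmatrix}F_0&0\\0&1\end{pmatrix},\quad K=\sqrt2\begin{pmatrix}K_0+(sI-F_0)\mathbf eY\\(1-s)Y\end{pmatrix},\quad \eta=\frac1{\sqrt2}\begin{pmatrix}\mathbf e\\1\end{pmatrix}.$$

Both $F$ and $K$ have norm at most $1$ on $\Pi$. They are therefore proper, and a minimal realization has no eigenvalues in $\Pi$. The added terms in (3) telescope:

$$\chi=\chi_0+(s^n-\mathbf e^TF_0^n\mathbf e)Y+(1-s^n)Y=X.\qquad∎$$

## Appendix C. Proof of Theorem 3.1

### C.1. Lower bound

Let $p_1$ have real part $t\in(0,8]$, and let $\mathcal D$ be the disc of radius $t/2$ about $p_1$. By Lemma A.2 and Markov's inequality, there is an absolute $C_1\ge1$ such that, on at least $99\%$ of the area of $\mathcal D$,

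$$|AB|\ge e^{-C_1q/t},\qquad |A'/A|+|B'/B|\le C_1q/t^2.$$

Put $r=\sqrt{32C_1q/n}$, and suppose that $t\ge r$. On this part of $\mathcal D$, (13) gives, for large $n$,

$$\Big|\frac\Phi{AB}\Big|\le Cn^3e^{-nt/16+C_1q/t}\le Cn^3e^{-nt/32}\le1.$$

By (12), $|\psi|\le Cq/(nt^2)$ there. On the rest of $\mathcal D$, (11) gives $|\psi|\le C/t^2$. Since $\log|\psi|$ is subharmonic,

$$|\psi(p_1)|\le\frac{C(q/n)^{0.99}}{t^2}\le\frac{r^{5/4}}{t^2}.$$

The last step uses $q/n\le n^{-1/2}$. For $t\ge8$, the same bound follows from (11).

Lemma A.1 now applies, with $\log(1/r)\asymp\log n$. It gives $\rho\le C\sqrt{q/n}\,\log\log n/\log n$.

### C.2. Construction

Set

$$m=q-1,\quad N=\Big\lceil\frac{n+1}m\Big\rceil,\quad \delta=10^{-3},\quad a=\frac\delta{4\sqrt N},\quad \varepsilon=\frac{4a^2}\delta=\frac\delta{4N}.$$

Use (14) with $k=\lceil2\log_2n\rceil$ and

$$\rho=\frac{a\log\log n}{4k}\asymp\sqrt{\frac qn}\,\frac{\log\log n}{\log n}.$$

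The conditions on $\rho$ in Appendix B hold for large $n$. Here $\Lambda=\sqrt{\log n}$, so $\Lambda^{\Lambda+1}=n^{o(1)}$. Since $\rho\le n^{-1/4}$, the last term of (16) tends to zero uniformly in $q$.

Write $z=s+a$, so that $\operatorname{Re}z\ge a/2$ on $\Pi$. By (15), the function $f(z)=(G/s)^n-1$ is analytic on $|z|\ge2a$, vanishes at infinity, and satisfies $|f|\le2/n$ there.

*Step 1: approximation of $f$.* Define

$$V(z)=\Big(\frac{1+\varepsilon/z}{1+z/\delta}\Big)^N.$$

On $|z|=2a$, one has $\varepsilon/z=\bar z/\delta$, and hence $|V|=1$. Following the Hermite–Walsh interpolation formula (Walsh, 1969), put

$$g_l(z)=\frac1{2\pi i}\oint_{|\zeta|=2a}\frac{f(\zeta)}{V(\zeta)^l}\,\frac{1-V(z)/V(\zeta)}{z-\zeta}\,d\zeta,\qquad 0\le l<m.$$

These are real rational functions with poles only at $z=0$ and $z=-\delta$. In $\sum_lV^lg_l$, the integrands telescope to

$$f(\zeta)\,\frac{1-V(z)^m/V(\zeta)^m}{z-\zeta}.$$

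Cauchy's formula for the exterior of the circle therefore gives

$$\Big|f-\sum_{l<m}V^lg_l\Big|\le|V|^m\qquad(|z|\ge4a). \tag{17}$$

*Step 2: realization with small gain.* Let $J$ be the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere. Define

$$\Delta=z\Big(\frac z{z+\varepsilon}\Big)^N,\qquad W=\Delta V=\frac z{(1+z/\delta)^N},$$

$$F_0=(s-\Delta)I+WJ,\qquad K_0=\Delta\,(g_0,\dots,g_{m-1})^T.$$

Since $sI-F_0=\Delta(I-VJ)$,

$$\mathbf e^T(sI-F_0)^{-1}K_0=\sum_{l<m}V^lg_l. \tag{18}$$

For $\operatorname{Re}z\ge0$, one has $|z-\Delta|\le N\varepsilon=\delta/4$. Also $|W|\le\delta/2$, because $N\ge2$. Thus $\|F_0\|\le a+3\delta/4\le\delta$ on $\Pi$.

To bound $K_0$, fix $|\zeta|=2a$ and consider

$$\frac{\Delta(z)-W(z)/V(\zeta)}{z-\zeta}.$$

This function is analytic on $\operatorname{Re}z>0$, and its numerator has modulus at most $2|z|$ there. It is therefore bounded by $18$ when $|z-\zeta|\ge a/4$. If $\operatorname{Re}z\ge a/2$ and $|z-\zeta|<a/4$, the disc of radius $a/4$ about $\zeta$ lies in the right half-plane, and the maximum principle gives the same bound. Hence $|\Delta g_l|\le72a/n$ on $\Pi$, and $\|K_0\|\le\delta$ for large $n$.

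*Step 3: the residual.* Let $s\in\Pi$. If $|s|\le10\delta$, then (16) gives $|G|\le1/2$ for large $n$, and $|\chi_0|\le(11\delta)^n$. Thus $|G^n-\chi_0|\le2^{1-n}$.

If $|s|\ge10\delta$, then $|V|^{1/N}\le2\delta/|s|<1$. Since $Nm\ge n+1$, the error in (17) is at most $(2\delta/|s|)^{n+1}$. The geometric series for the left side of (18) differs from $\chi_0/s^n-1$ by at most $2(\delta/|s|)^{n+1}$. Consequently,

$$|G^n-\chi_0|\le3(2\delta)^{n+1}/|s|.$$

In both cases, $(1+|s|)|G^n-\chi_0|\le1/16$ for large $n$. Lemmas B.1 and B.2 give a homogeneous cascade of width $q$, gain at most $1$, and rate $\rho$. ∎

## Appendix D. Proof of Theorem 3.2

### D.1. Lower bound

Write $\ell=\log n$ and $T=C_2\ell^2$. Suppose that a cascade with $q=1$ and $M=1$ has rate $\rho=C_3\ell^2/n$. A contradiction will follow when the absolute constant $C_2$ is large, $C_3\ge24C_2$ is large, and then $n$ is large. Absorb the sign $\eta$ into $K$.

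*Step 1: a second estimate for $\Phi$.* Put $w=F/s$ and $E=B-A$. Summing (3) gives

$$B=AR+Ew^n. \tag{19}$$

Substitution in (12) yields $\Phi=w^{n-1}\Phi_1$, where

$$\Phi_1=(n\psi A+bA')Ew-bA(E'w+nEw').$$

At $s=0$, the value $\chi=KF^{n-1}$ is nonzero, so $w$ has a simple pole there. Since $\Phi$ is analytic, $\Phi_1$ vanishes there to order at least $n-1$.

By (11) and Cauchy's estimate, $|\Phi_1|\le Cn^4$ when $\sigma\ge\rho/2$ and $|s|\ge\rho/2$. Also, $|s/p|=1$ on $\sigma=\rho/2$. The maximum principle for the bounded analytic function $\Phi_1(p/s)^{n-1}$ gives

$$|\Phi|\le Cn^4|w|^{n-1}|s/p|^{n-1}\qquad(\sigma\ge\rho/2). \tag{20}$$

*Step 2: a disc on which $R$ is moderate.* On the real axis, $n\sigma^2|\psi(\sigma)|$ equals $n\rho/2>T$ at $\sigma=\rho$. It is at most $16$ for $\sigma\ge8$. Let $t\in(\rho,8)$ be the largest point at which it equals $T$.

The two-constants theorem in a slit disc has the following form (see Garnett & Marshall, 2005). If $\varphi$ is analytic on the unit disc, with $|\varphi|\le e^{\ell}$ there and $|\varphi|\le1$ on $[0,1)$, then

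$$\log|\varphi(\zeta)|\le\frac4\pi\,\ell\arctan\sqrt{|\zeta|}.$$

By (11) and the choice of $t$, this applies to $\varphi(\zeta)=nt^2\psi(t+t\zeta/2)/T$. It gives $n|\psi|\le7T/t^2$ for $|p-t|\le t/\ell^2$. By (10), this disc does not contain $p=\rho$.

Let $\mathcal D$ be the disc $|p-t|\le t/(16\ell^2)$. The preceding bound and Schwarz's lemma give

$$\frac T{2t^2}\le n|\psi|\le\frac{2T}{t^2},\qquad |s|\ge\frac t{2\ell^2}\qquad\text{on }\mathcal D. \tag{21}$$

Put $g=\log\frac t{t-\rho}$, so that $g\ge\rho/t$. Integrating $R'/R=n\psi/b$ along the real axis gives

$$\log|R(t)|\le\int_t^\infty\frac{2T\,d\sigma}{\sigma(\sigma-\rho)}=\frac{2Tg}\rho.$$

By (21), between $t$ and any point of $\mathcal D$, the function $\log|R|$ changes by at most $T/t$, and $\log|p/s|$ changes by at most $\rho/(2t)$. Hence

$$\log|R|\le\frac{3Tg}\rho\le\frac{ng}8,\qquad \log|p/s|\ge\frac g2\qquad\text{on }\mathcal D. \tag{22}$$

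*Step 3: a point at which $R$ is too large.* Lemma A.2 provides a point of $\mathcal D$ where

$$|AB|\ge e^{-C\ell^2/t},\qquad |A'/A|+|B'/B|\le C\ell^2/t^2.$$

Here $C$ does not depend on $C_2$ or $C_3$. For large $C_2$, (12) and (21) give $|\Phi|\ge|AB|$ at this point. Then (20) and (22) imply

$$(n-1)\log|w|\ge(n-1)g/2-C\ell^2/t.$$

Since $g\ge C_3\ell^2/(nt)$, a large $C_3$ gives $\log|w|\ge g/4\ge1/n$. It follows that

$$|A|=\frac{|s||1-w|}{|2p+6|}\ge n^{-3}.$$

By (13), $|B|\le|\Phi|/|A|\le Cn^6e^{-n\rho/16}\le n^{-4}$. Finally, (19) gives

$$\Big|\frac R{w^n}-1\Big|=\Big|\frac BA(1-w^{-n})\Big|\le\frac2n.$$

Thus $\log|R|\ge ng/4-1$. This contradicts (22), because $ng\ge n\rho/8\to\infty$.

### D.2. Construction

Use (14) with $a=1/400$, $k=n+1$, and $\rho=a\log\log n/(4k)$. Again $\Lambda^{\Lambda+1}\rho\to0$.

For $|s|\ge3a$, (15) gives $|G^n-s^n|\le2n(3a/2)^{n+1}/|s|$. On the rest of $\Pi$, (16) gives $|G^n-s^n|\le2^{1-n}$ for large $n$. With $X$ from Lemma B.1, the function $Z=X-s^n$ therefore satisfies $(1+|s|)|Z|\le1/8$ on $\Pi$.

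Take $\eta=F=1$ and $K=(1-s)Z/(1+Z)$. Then $|K|\le1$ on $\Pi$, and

$$\chi=s^n+\frac{Z(1-s^n)}{1+Z}=\frac X{1+Z}$$

has no zeros there. ∎

## Appendix E. Proof of Theorem 4.1

### E.1. Lower bound

Put $\ell=\log n$. By (11), $|\psi|\le C\ell^2$ on $\sigma=1/\ell$, and $|\psi|\le1/n$ on $\sigma=8$. The three-lines theorem gives

$$|\psi|\le C\ell^2e^{-\sigma\ell/8}\qquad(1/\ell\le\sigma\le8).$$

Let $r=32\log\ell/\ell$. For $r\le\sigma\le8$ and large $n$, this yields $|\psi|\le C\ell^{-2}\le r^{5/4}/\sigma^2$. For $\sigma\ge8$, the bound $|\psi|\le r^{5/4}/\sigma^2$ follows from (11).

Since $\log(1/r)\asymp\log\ell$, Lemma A.1 gives $\rho\le C\log\log\ell/\ell$. The width played no role in this argument.

### E.2. Construction

Use (14) with $a=1/400$, $k=\lceil\log_2n\rceil$, and

$$\rho=\frac{a\log\log k}{4k}\asymp\frac{\log\log\log n}{\log n}.$$

Now $\Lambda=\sqrt{\log k}$, so $\Lambda^{\Lambda+1}\rho\to0$. By (15), $|(G/s)^n-1|\le2$ for $|s|\ge3a$. Hence there is a Laurent expansion

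$$(G/s)^n=1+\sum_{j\ge1}\alpha_js^{-j},\qquad \alpha_j\in\mathbb R,\qquad |\alpha_j|\le2(3a)^j\le1.$$

Put $Z=G^n-s^n-\sum_{j=1}^{n-1}\alpha_js^{n-j}$. For $|s|\ge6a$, summing the tail gives $|Z|\le4(3a)^n$. On the rest of $\Pi$, (16) gives $|Z|\le2^{-n}+3(6a)^n$ for large $n$.

Take $q=1$, $\eta=F_i=1$, and $K_{n+1-j}=\alpha_j$ for $1\le j<n$. With $X$ from Lemma B.1, let

$$K_1=X-s^n-\sum_{j=1}^{n-1}\alpha_js^{n-j}.$$

This is a real rational function with $|K_1|\le|Z|+1/16\le1$ on $\Pi$. The resulting cascade has $\chi=X$, and only its first module is dynamic. ∎

## Appendix F. Proof of Proposition 5.1

Take $M=1$, and recall that $b=s/(s+2\rho)$ has modulus one on the boundary of $\Pi$. The function $S/b^n$ is bounded and analytic on $\Pi$. Hence $|S|\le|b|^n\sup_\Pi|S|$. At $s=3$, (9) gives $|S|\ge2/3$. This proves (8).

For the construction, take $\rho=1/(100n)$, $X=(s+2\rho)^n$, and

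$$F_0=K_0=s(1-b^n).$$

On $\Pi$, one has $|F_0|\le n|s||1-b|\le2n\rho=1/50$. Moreover, $1+K_0/(s-F_0)=b^{-n}=X/s^n$.

For $s\in\Pi$ with $|s|\ge1/25$, the tail of the geometric series gives $|X-\chi_0|\le2\cdot50^{-n-1}/|s|$. On the rest of $\Pi$, both $|X|$ and $|\chi_0|$ are at most $0.06^n$. In both cases, $(1+|s|)|X-\chi_0|\le1/8$.

Lemma B.2 gives a homogeneous cascade of width two with gain at most $1$ and $\chi=X$. Its sensitivity is $S=b^n$, so $|S|\le1$ on $\Pi$. ∎
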